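# Limits of local decoding and linear fusion in uniform sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fused compressed sensing, each of $n$ sensors decodes its own $m$ measurements and the estimates are combined linearly. We ask how small $m$ can be if every $s$-sparse vector of $\mathbb R^N$ must be recovered robustly. For arbitrary sensing matrices and decoders, we prove that either the sensors jointly determine all of $\mathbb R^N$ or $m\ge s-1-2\sqrt{s\ln n}$. Conversely, $m=s+\lceil s/n\rceil$ suffices if any finite noise amplification is accepted.

We then require constant noise amplification, and require each sensor to recover its own linear piece of the signal from noiseless data. For $\ln^2(eN/s)\le n\le N/s$ and $s\ge\ln n$, the optimal $m$ has order $s\ln(eN/s)/\ln n$. It is attained with one shared matrix, a tight fusion frame and local $\ell^0$ minimization.

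**Keywords.** Compressed sensing; Fusion frame; Lower bounds; Ridge functions

## 1. Problem statement

A signal $x\in\mathbb R^N$ is observed by $n$ sensors,
$$y_i=A_ix+e_i,\qquad A_i\in\mathbb R^{m\times N},\qquad \|e_i\|_2\le\eta_i .$$
Aceska, Bouchot and Li [1] take $A_i=AP_i$, where the $P_i$ are the orthogonal projections of a fusion frame. Sensor $i$ computes an estimate $\hat x^{(i)}$ of $P_ix$, for example
$$\hat x^{(i)}\in\operatorname{argmin}\{\|z\|_0:\ \|AP_iz-y_i\|_2\le\eta_i\}.\tag{1.1}$$
The estimates are then fused:
$$\hat x=\mathcal S^{-1}\sum_{i=1}^n\hat x^{(i)},\qquad \mathcal S=\sum_{i=1}^nP_i.\tag{1.2}$$
When the $s$ nonzero entries of $x$ are shared evenly by the subspaces, they show that about $s/n$ rows per sensor suffice, up to logarithms.

This paper determines how much of that saving survives when nothing is known about the support. We allow any matrices $A_i$ and any reconstruction of the form
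$$\hat x=\sum_{i=1}^n\Delta_i(y_i,\eta_i),\tag{1.3}$$
where the $\Delta_i$ are arbitrary maps into $\mathbb R^N$. We call this an *additive scheme*. It covers (1.2) for every fusion frame and every local algorithm, since $\mathcal S^{-1}$ can be absorbed into the decoders.

Throughout, $1\le s<N$, the set of $s$-sparse vectors is $\Sigma_s$, and
$$L=\ln(eN/s).$$

### 1.1. Examples

**Disjoint subspaces.** Split the coordinates into $n\le N/s$ equal blocks. The whole support may fall in one block, so recovery with constant noise amplification takes order $s\ln(eN/(ns))$ rows per sensor. This obstruction is noted in [1, Section 4.1.1] and [5, Example 4.4]. It does not settle the case of overlapping subspaces, where other sensors might make up for an overloaded one.

**Joint decoding.** If all the $y_i$ are sent to one decoder, independent Gaussian sensors need only $O(\lceil sL/n\rceil)$ rows each. Chun and Adcock [5, 6] obtain a gain of order $n$ for broad classes of sensor profiles.

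For $n=\sqrt{N/s}$, these examples place the cost of linear fusion anywhere between order $sL/n$ and order $sL$. We show that it has order $s$, provided $s\ge16\ln n$.

### 1.2. Contributions

A scheme is *$K$-robust* if, with normalized sensors, its error on $\Sigma_s$ is at most $K(\sum_i\eta_i^2)^{1/2}$. It is *locally exact* if each decoder returns a fixed linear piece of $x\in\Sigma_s$, such as $\mathcal S^{-1}P_ix$, when its noise level is zero. Section 2.2 gives the formal definitions.

The first result combines Theorems 3.1 and 3.2.

**Theorem 1.1.** *Let $n\le N/s$. Let $m^*$ be the least $m$ for which an additive scheme with $n$ sensors is $K$-robust for some finite $K$. Then*
$$s-1-2\sqrt{s\ln n}\ \le\ m^*\ \le\ s+\lceil s/n\rceil .$$
*In particular, $m^*=(1+o(1))s$ if $n\to\infty$ and $\ln n=o(s)$.*

One sensor can solve this problem with $2s$ rows. In this regime, all the additional sensors together save only a factor of two.

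For fixed $K$, one sensor needs order $sL$ rows. Theorems 4.1 and 4.2 show how redundancy reduces the logarithm.

**Theorem 1.2.** *Fix $K\ge10$. Suppose that $L^2\le n\le N/s$ and $s\ge\ln n$. The least $m$ for which a locally exact $K$-robust scheme with $n$ sensors exists satisfies*
$$m\asymp_K\frac{s\ln(eN/s)}{\ln n}.$$
*This order is attained by (1.1)–(1.2) with a tight fusion frame of coordinate subspaces.*

With polynomially many sensors, Theorems 3.1 and 4.2 match without any assumption of local exactness.

**Corollary 1.1.** *Fix $K\ge10$ and $0<\gamma\le1$. Suppose that $(N/s)^\gamma\le n\le N/s$ and $s\ge16\ln n$. The least $m$ among all $K$-robust additive schemes with $n$ sensors lies between $s/4$ and $C_\gamma s$.*

Section 2 collects tools and discusses earlier work. Section 3 establishes the threshold at $s$ rows. Section 4 treats a fixed robustness constant, and includes a construction for unknown noise levels and compressible signals.

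## 2. General tools and models

### 2.1. Compressed sensing

We write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, and $\mathbb R^S$ for the vectors supported in $S$. The $j$th column of $A_i$ is $a_{ij}$. The distance from $x$ to $\Sigma_s$ in $\ell^p$ is $\sigma_s(x)_p$.

We use the following standard facts. In the first two, $G\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1/m)$ entries.

- **(F1)** There is an absolute $C_0$ such that, if $1\le t\le N$ and $m\ge C_0t\ln(eN/t)$, then with probability at least $1/2$ all $z\in\Sigma_t$ satisfy $\frac12\|z\|\le\|Gz\|\le2\|z\|$ [8, Theorem 9.2].
- **(F2)** For a unit vector $z$ and $t>0$, the Chernoff bound gives $\mathbb P(\|Gz\|\le t)\le(\sqrt e\,t)^m$.
- **(F3)** A subset of the unit ball of $\mathbb R^d$ contains an $r$-net with at most $(1+2/r)^d$ points.
- **(F4)** A Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^N$ extends to $\mathbb R^m$ with the same constant (Kirszbraun's theorem; see [3]).
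- **(F5)** If $\xi$ is a standard Gaussian vector and $\phi$ is bounded and Borel, then $\|\mathbb E\phi(\xi+t)-\mathbb E\phi(\xi)\|\le\|t\|\sup\|\phi\|$.

### 2.2. Signal recovery by additive schemes

**Definition 1.** Let $K\ge1$. An additive scheme is *$K$-robust* if
$$\sum_i\|A_ix\|^2\le\|x\|^2\qquad\text{and}\qquad\|\hat x-x\|\le K\Big(\sum_i\eta_i^2\Big)^{1/2}\tag{2.1}$$
for all $x\in\Sigma_s$, all $\eta_i\ge0$ and all $\|e_i\|\le\eta_i$.

The first inequality fixes the scale of the measurements. Idle sensors are allowed.

**Definition 2.** An additive scheme is *locally exact* if there are matrices $T_i\in\mathbb R^{N\times N}$ with $\Delta_i(A_ix,0)=T_ix$ for all $x\in\Sigma_s$.

The closest lower bound we know is due to Bamberger, Heckel and Krahmer [2, Corollary 2.1]. They show that a ReLU network with one hidden layer, applied to $M<N$ linear measurements, has worst-case relative error at least $\sqrt{1-M/N}$ on $\Sigma_1$, whatever its width. Such a network is an additive scheme with $m=1$ and particular decoders. Our decoders are arbitrary functions of almost $s$ variables, and can perform sparse recovery themselves. One-shot averaging is also studied in sparse regression [10], where the guarantees concern a fixed signal and random noise.

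Several ingredients below are classical. Finite differences are a standard way to annihilate sums of ridge functions [11]. Averaging over large translations is a standard way to linearize Lipschitz maps [3]. The count in Lemma 3.1 is an encoding argument in the spirit of Kleitman and Winston [9]. Section 4 adapts the volume argument for a single sensor [7] and the hashing used in combinatorial sparse recovery [4].

## 3. The sparsity threshold for linear fusion

### 3.1. A lower bound for arbitrary decoders

The lower bound needs only a finite worst-case error at one positive noise level.

**Theorem 3.1.** *Let $A_i\in\mathbb R^{m\times N}$ and $\Delta_i:\mathbb R^m\to\mathbb R^N$ be arbitrary, for $1\le i\le n$. Suppose that, for some $\eta>0$ and $B<\infty$,*
$$\Big\|\sum_i\Delta_i(A_ix+e_i)-x\Big\|\le B\qquad\text{for all }x\in\Sigma_s,\ \|e_i\|\le\eta.\tag{3.1}$$
*If $m<s-1-2\sqrt{s\ln n}$, then $\bigcap_i\ker A_i=\{0\}$. In particular, $nm\ge N$.*

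A trivial common kernel already permits linear decoders. Below the threshold, therefore, nonlinear decoders can achieve (3.1) only when linear ones can.

The proof extends an averaged recovery estimate from small supports to the full support. The following lemma supplies the inductive step.

**Lemma 3.1.** *Suppose that $m<s-1-2\sqrt{s\ln n}$. Every $T\subseteq[N]$ with $|T|\ge s$ has a nonempty subset $U$ such that, for each $i$, some $j\in U$ satisfies*
$$a_{ij}\in\operatorname{span}\{a_{il}:\ l\in T\setminus U,\ l<j\}.\tag{3.2}$$

*Proof.* Put $d=s-1-m\ge1$ and $u=\lceil d/2\rceil$. Fix $i$. Given a $u$-subset $U$ of $T$, call $j\in T$ *new* if (3.2) fails for $j$. The columns indexed by new elements outside $U$ are linearly independent. Hence at most $m+u$ elements are new.

Suppose that every element of $U$ is new. List the new elements in increasing order, and record the positions occupied by $U$. The record is a $u$-subset of $[m+u]$.

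This record determines $U$. Indeed, scan $T$ in increasing order. Knowing the elements of $U$ before $j$, we can decide whether $j$ is new. If it is not, then $j\notin U$. If it is, we know its position in the list, and the record tells us whether $j\in U$.

Thus at most $\binom{m+u}{u}$ sets $U$ fail for sensor $i$. Using $\ln a\ge1-1/a$, we obtain
$$\ln\frac{\binom su}{\binom{m+u}{u}}
=\sum_{t=0}^{u-1}\ln\frac{s-t}{m+1+t}
\ge\sum_{t=0}^{u-1}\frac{d-2t}{s}
=\frac{u(d-u+1)}{s}\ge\frac{d^2}{4s}>\ln n .$$
So $n\binom{m+u}{u}<\binom{|T|}{u}$, and some $U$ works for every sensor. ∎

*Proof of Theorem 3.1.*

**Step 1: bounded increments.** Let $V_i$ be the range of $A_i$. Since $m\le s$, we have $V_i=A_i\Sigma_s$. Compare (3.1) without noise and with noise at sensor $i$ alone. This gives
$$\|\Delta_i(y+e)-\Delta_i(y)\|\le2B\qquad(y\in V_i,\ \|e\|\le\eta).$$
By subdividing a segment, $\Delta_i(y+a)-\Delta_i(y)$ is bounded over $y\in V_i$ for each fixed $a\in V_i$.

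Define $f_i(y)$ by rounding each entry of $y$ down to a multiple of $\eta/\sqrt m$ and then applying $\Delta_i$. The map $f_i$ is Borel. It lies within $2B$ of $\Delta_i$ on $V_i$, so it also has bounded increments there. Rounding is admissible noise, so
$$\Big\|\sum_if_i(A_ix)-x\Big\|\le B\qquad(x\in\Sigma_s).\tag{3.3}$$

Fix $v\in\bigcap_i\ker A_i$, and define bounded functions on $V_i$ by
$$\phi_{ij}(y)=f_i(y+v_ja_{ij})-f_i(y),\qquad \psi_i=\sum_{j=1}^N\phi_{ij}.$$
Changing one entry of $z\in\Sigma_{s-1}$ gives a vector of $\Sigma_s$. Applying (3.3) twice for each $j$ yields
$$\Big\|\sum_i\psi_i(A_iz)-v\Big\|\le2NB\qquad(z\in\Sigma_{s-1}).\tag{3.4}$$

**Step 2: averaging at separated scales.** Let $\xi\in\mathbb R^N$ be standard Gaussian and let $\lambda>1$. For $S\subseteq[N]$, let $z_S$ have entries $\lambda^{N+1-j}\xi_j$ for $j\in S$, and zero elsewhere. Choose a sequence $\lambda\to\infty$ along which the finitely many limits
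$$g_i(S)=\lim\mathbb E\,\psi_i(A_iz_S)$$
all exist. They have two properties.

First,
$$g_i(S\cup\{j\})=g_i(S)\quad\text{if }j\notin S\text{ and }a_{ij}\in\operatorname{span}\{a_{il}:l\in S,\ l<j\}.\tag{3.5}$$
To see this, write $a_{ij}=\sum_{l\in S,\,l<j}\alpha_la_{il}$ and condition on $\xi_j$. Adding $j$ to $S$ has the same effect on $A_iz_S$ as shifting each such $\xi_l$ by $\alpha_l\lambda^{l-j}\xi_j$. By (F5), the expectation changes by $O(1/\lambda)$.

Second,
$$g_i([N])=0.\tag{3.6}$$
Let $v_{<j}$ be the restriction of $v$ to the indices below $j$. For every $z\in\mathbb R^N$, telescoping gives
$$\sum_j\phi_{ij}\big(A_i(z+v_{<j})\big)=f_i(A_iz+A_iv)-f_i(A_iz)=0.$$
Take $z=z_{[N]}$. Adding $v_{<j}$ amounts to shifting $\xi$ by a vector of norm at most $\|v\|/\lambda$. Taking expectations and using (F5) proves (3.6).

**Step 3: induction on the support.** Put $h(S)=\sum_ig_i(S)-v$. By (3.4) and (3.6),
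$$\|h(S)\|\le2NB\quad\text{for }|S|<s,\qquad h([N])=-v.$$
Given $|T|\ge s$, take $U$ from Lemma 3.1. For sensor $i$, choose $j\in U$ satisfying (3.2). By (3.5), $g_i(T\setminus W)=g_i(T\setminus(W\cup\{j\}))$ for all $W\subseteq U\setminus\{j\}$. The alternating sum of $g_i(T\setminus W)$ over $W\subseteq U$ therefore vanishes. So does the alternating sum of a constant, and hence
$$\sum_{W\subseteq U}(-1)^{|W|}h(T\setminus W)=0.$$
It follows that $\|h(T)\|\le2^N\max_{S\subsetneq T}\|h(S)\|$. By induction,
$$\|v\|=\|h([N])\|\le2^{N^2+1}NB.$$
This bound holds for every $v$ in the subspace $\bigcap_i\ker A_i$. The subspace is therefore trivial. ∎

**Remark 3.1.** The theorem also applies to the distributed sparsity model of [1]. For coordinate projections, the signals with $\|P_ix\|_0\le k$ for all $i$ include $\Sigma_k$. Unless $nm\ge N$, robust recovery of this class by linear fusion requires $m\ge k-1-2\sqrt{k\ln n}$. For $k\ge\max\{4,16\ln n\}$, the linear dependence on local sparsity in [1] is thus necessary, however redundant the frame is.

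### 3.2. A matching construction

**Theorem 3.2.** *Let $m\ge s+s/n$. For almost every choice of $A_1,\dots,A_n\in\mathbb R^{m\times N}$, there are Lipschitz maps $\Delta_i:\mathbb R^m\to\mathbb R^N$ with $\sum_i\Delta_i(A_ix)=x$ on $\Sigma_s$. After rescaling, the scheme is $K$-robust for some finite $K$.*

*Proof.* Almost every $A_i$ is injective on each $\mathbb R^S$ with $|S|\le s$. We claim that almost every tuple also has the following property.

> **(G)** If $S,S_1,\dots,S_n$ have the same size $k\le s$ and all $S_i\ne S$, then no $x$ with support exactly $S$ satisfies $A_ix\in A_i\mathbb R^{S_i}$ for every $i$.

Suppose that $A_ix=A_iz_i$ with $z_i\in\mathbb R^{S_i}$. Normalize the first nonzero entry of $x$ to one, and choose $j_i\in S\setminus S_i$. The equation expresses column $j_i$ of $A_i$ as a smooth function of the other columns, $x$ and $z_i$. The offending tuples thus lie in a smooth image of an open set of dimension
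$$nm(N-1)+(k-1)+nk<nmN,$$
where we used $n(m-k)\ge s\ge k$. This image has measure zero. There are finitely many choices of supports, so the claim follows.

We now construct decoders that are exact on $\Sigma_k$, by induction on $k\le s$. For $k=0$, take zero maps. Given decoders for $k-1$, the residual
$$r(x)=x-\sum_i\Delta_i(A_ix)$$
is Lipschitz and vanishes on $\Sigma_{k-1}$. Constants in the rest of this proof may depend on the matrices and on these decoders.

Fix $|S|=k$. For $x\in\mathbb R^S$, put
$$\rho_i(x)=\min_{|S'|=k,\ S'\ne S}\operatorname{dist}(A_ix,A_i\mathbb R^{S'}),\qquad \rho=\sum_i\rho_i .$$
The function $\rho$ is the minimum of the finitely many seminorms $\sum_i\operatorname{dist}(A_ix,A_i\mathbb R^{S_i})$. By (G), the kernel of each seminorm lies in the union of the coordinate hyperplanes of $\mathbb R^S$, and hence in one of them. Each seminorm therefore dominates a positive multiple of $|x_j|$ for some $j\in S$. Consequently,
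$$\|r(x)\|\le C\min_{j\in S}|x_j|\le C'\rho(x).\tag{3.7}$$

Set $r_i=(\rho_i/\rho)\,r$, with $r_i=0$ where $\rho=0$. Then $\sum_ir_i=r$ and $\|r_i\|\le C'\rho_i$. If $\rho(x)$ and $\rho(x')$ are positive, then
$$\|r_i(x)-r_i(x')\|\le\|r(x)-r(x')\|+\frac{\|r(x)\|}{\rho(x)}\Big(|\rho_i(x)-\rho_i(x')|+|\rho(x)-\rho(x')|\Big).$$
If either vanishes, the first term alone is an upper bound. By (3.7), $r_i$ is Lipschitz on $\mathbb R^S$. It vanishes on $\Sigma_{k-1}$, so the definitions for different $S$ agree on overlaps.

We next check that
$$\|r_i(x)-r_i(x')\|\le C''\|A_i(x-x')\|\qquad(x,x'\in\Sigma_k).$$
Within one $\mathbb R^S$, this follows from the injectivity of $A_i$. For $x\in\mathbb R^S$ and $x'\in\mathbb R^{S'}$ with $S\ne S'$, it holds because both $\rho_i(x)$ and $\rho_i(x')$ are at most $\|A_i(x-x')\|$.

Thus $A_ix\mapsto r_i(x)$ is well defined and Lipschitz on $A_i\Sigma_k$. Extend it by (F4) and add it to $\Delta_i$. The new decoders are exact on $\Sigma_k$. ∎

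If $n\le N/s$, the alternative $nm\ge N$ in Theorem 3.1 gives $m\ge s$. This proves Theorem 1.1.

## 4. Recovery with a fixed robustness constant

### 4.1. A lower bound for locally exact schemes

**Theorem 4.1.** *Let $n\le N/s$. Every locally exact $K$-robust scheme with $n$ sensors has*
$$m\ge\frac{sL}{7\ln(17nK)}.$$

*Proof.* Noiseless recovery gives $\sum_iT_i=I$. For $x,x'\in\Sigma_s$, give sensor $i$ the data $A_i(x+x')/2$ and the noise level $\eta_i=\|A_i(x-x')\|/2$. Set all other noise levels to zero. Applying (2.1) to each of the two signals shows that the output of sensor $i$ is within $K\eta_i$ of both $T_ix$ and $T_ix'$. Hence
$$\|T_i(x-x')\|\le K\|A_i(x-x')\|.\tag{4.1}$$

We first note that $m\ge s$. Otherwise $\ker A_i$ is spanned by vectors with at most $m+1\le s$ nonzero entries. Then (4.1) gives $\ker A_i\subseteq\ker T_i$, and we reach the contradiction $N\le\sum_i\operatorname{rank}T_i\le nm<N$.

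For each $j$, some $T_i$ has $j$th diagonal entry at least $1/n$. Fix a sensor $i$ for which this holds on a set $J$ with $|J|\ge N/n\ge s$.

For an $s$-subset $S$ of $J$, let $x$ have independent random entries $\pm s^{-1/2}$ on $S$ and zero elsewhere. Conditioning on the other signs shows that each $j\in S$ satisfies
$$|(T_ix)_j|\ge\frac1{n\sqrt s}\tag{4.2}$$
with probability at least $1/2$. Choose a realization $x_S$ for which (4.2) holds at $s/2$ or more indices of $S$.

The vectors $A_ix_S$ lie in the unit ball of $\mathbb R^m$. By (F3), the sets $S$ can be divided into at most $(17nK)^m$ groups, in each of which these vectors have diameter at most $1/(4nK)$. Pick $S_0$ in a group and put
$$w=T_ix_{S_0},\qquad H=\Big\{j\in J:\ |w_j|\ge\frac1{2n\sqrt s}\Big\}.$$
By (4.1), $\|w\|\le K$, so $|H|\le4n^2K^2s$.

Every $S$ in the group has $\|T_ix_S-w\|\le1/(4n)$. At most $s/4$ entries of this difference exceed $1/(2n\sqrt s)$ in absolute value. By (4.2), it follows that $|S\cap H|\ge s/4$.

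A uniformly random $s$-subset of $J$ has this property with probability at most $2^s(|H|/|J|)^{s/4}$. Since the groups cover all such subsets,
$$1\le(17nK)^m\left(\frac{64n^3K^2s}{N}\right)^{s/4}.$$
Taking logarithms and using $s\le m$ gives
$$\frac{sL}4\le m\ln(17nK)+\frac s4\ln(64en^3K^2)\le\frac74\,m\ln(17nK).\qquad∎$$

### 4.2. A fusion frame attaining the bound

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If $n\le N/s$ and $s\ge\ln n$, there are a tight fusion frame of at most $n$ coordinate subspaces and a matrix $A\in\mathbb R^{m\times N}$ with*
$$m\le\frac{CsL}{\ln(e+n/L)},\tag{4.3}$$
*for which the scheme (1.1)–(1.2) is locally exact and $10$-robust.*

The construction lets some sensors be overloaded. Such a sensor still recovers its piece, but amplifies the noise. Overloads will be rare enough for the fusion to absorb this amplification.

Put $R=n/L$. In the two lemmas below, we assume the hypotheses of the theorem and that $R\ge R_0$, a sufficiently large absolute constant. Define
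$$g=\ln R,\quad q=\lceil R^{1/4}\rceil,\quad D=\Big\lfloor\frac{n-1}{q}\Big\rfloor,\quad k=\Big\lceil\frac{100s}{g}\Big\rceil,\quad b=\lceil L\rceil .$$
Then $N\ge2s$ and
$$g\le\min\{s,L\},\qquad100\le k\le\frac{101s}{g}\le s,\qquad\frac bD\le R^{-1/2}.\tag{4.4}$$
A set $S$ *overloads* a partition of $[N]$ if some class contains more than $k$ elements of $S$.

**Lemma 4.1.** *There are $D$ partitions of $[N]$, each into at most $q$ classes, such that every set of size at most $2s$ overloads fewer than $b$ of them.*

*Proof.* In each partition, assign the coordinates independently and uniformly to $q$ classes. A fixed set of size $2s$ overloads a given partition with probability at most
$$q\binom{2s}{k}q^{-k}\le q\Big(\frac{2es}{kq}\Big)^k\le q(g/q)^k\le R^{1-k/5}.$$
The partitions are independent and $D/b\le R$. The probability of $b$ or more overloads is therefore at most
$$(eD/b)^bR^{(1-k/5)b}\le R^{(3-k/5)b}\le R^{-kb/10}\le e^{-10sL}.$$
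A union bound over the at most $e^{2sL}$ sets of size $2s$ completes the proof. ∎

**Lemma 4.2.** *There is a matrix $G\in\mathbb R^{m\times N}$ with $m=O(sL/g)$ such that*
$$\tfrac12\|z\|\le\|Gz\|\le2\|z\|\qquad(z\in\Sigma_{2k}),\tag{4.5}$$
$$R^{-1/8}\|z\|\le\|Gz\|\le R^{1/8}\|z\|\qquad(z\in\Sigma_{2s}).\tag{4.6}$$

*Proof.* Take $G$ Gaussian with $m=\lceil C_1sL/g\rceil$, where $C_1=\max\{404C_0,50\}$. By (4.4),
$$2k\ln(eN/2k)\le2k(L+\ln g)\le404sL/g.$$
So (F1) gives (4.5) with probability at least $1/2$. Splitting $z\in\Sigma_{2s}$ into at most $g$ disjoint $2k$-sparse pieces then gives $\|Gz\|\le2\sqrt g\,\|z\|\le R^{1/8}\|z\|$.

For each $|S|=2s$, take an $R^{-1/4}$-net of the unit sphere of $\mathbb R^S$. By (F3), the total number of points is at most $e^{2sL}(3R^{1/4})^{2s}\le e^{4sL}$. By (F2), the probability that some net point has $\|Gz\|\le2R^{-1/8}$ is at most
$$e^{4sL}R^{-m/10}\le e^{-sL}<\tfrac12 .$$
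Choose $G$ satisfying (4.5) outside this event. Every unit vector $z\in\Sigma_{2s}$ then has $\|Gz\|\ge2R^{-1/8}-R^{1/8}R^{-1/4}=R^{-1/8}$. ∎

*Proof of Theorem 4.2.* If $R<R_0$, use one sensor with $P_1=I$ and $A=G/2$, where $G$ comes from (F1) with $t=\min\{2s,N\}$. It has $O(sL)$ rows, and (1.1) has error at most $8\eta_1$.

Let $R\ge R_0$. Take the $P_i$ to be the coordinate projections onto all classes of the partitions in Lemma 4.1. There are at most $qD\le n-1$ of them, and $\mathcal S=DI$. Set $A=G/\sqrt{5D}$, with $G$ from Lemma 4.2. Then (4.3) holds.

Fix $x\in\Sigma_s$. Within each partition, $\sum_i\|P_ix\|^2=\|x\|^2$. Separating the partitions overloaded by the support of $x$ from the others gives the required normalization:
$$\sum_i\|AP_ix\|^2\le\frac{4D+bR^{1/4}}{5D}\|x\|^2\le\|x\|^2.\tag{4.7}$$

A minimizer in (1.1) lies in the range of $P_i$, since otherwise projecting would shrink its support. Moreover, $P_ix$ is feasible. Hence $w_i=\hat x^{(i)}-P_ix$ lies in the range of $P_i$ and satisfies
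$$\|w_i\|_0\le2\|P_ix\|_0,\qquad\|Gw_i\|\le2\sqrt{5D}\,\eta_i .$$
For a partition $\pi$, put $c_\pi=2R^{1/8}$ if it is overloaded and $c_\pi=4$ otherwise. By (4.5) and (4.6), $\|w_i\|\le c_\pi\sqrt{5D}\,\eta_i$ for $i\in\pi$. In particular, the scheme is locally exact, with $T_i=P_i/D$.

Errors within one partition have disjoint supports. The Cauchy–Schwarz inequality and (4.4) give
$$\begin{aligned}\|\hat x-x\|&\le\frac{\sqrt{5D}}{D}\sum_\pi c_\pi\Big(\sum_{i\in\pi}\eta_i^2\Big)^{1/2}\\
&\le\sqrt{\frac5D}\,\big(16D+4bR^{1/4}\big)^{1/2}\Big(\sum_i\eta_i^2\Big)^{1/2}\le10\Big(\sum_i\eta_i^2\Big)^{1/2}.\qquad∎\end{aligned}$$

For $n\ge L^2$, we have $\ln(e+n/L)\ge\frac12\ln n$. Theorem 1.2 therefore follows from Theorems 4.1 and 4.2.

For $n\ge(N/s)^\gamma$, we have $\ln(e+n/L)\ge c_\gamma L$, which gives the upper bound in Corollary 1.1. The hypotheses of that corollary force $n\ge2$ and $s\ge4$, so Theorem 1.1 gives $m\ge s/2-1\ge s/4$.

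### 4.3. Unknown noise levels and compressible signals

The decoders (1.1) are told the noise levels. If local exactness is dropped, the same number of rows suffices without that information. One extra sensor is used to cancel the bias of all the others.

**Theorem 4.3.** *Let $n\le N/s$ and $s\ge\ln n$. There is a $7$-robust additive scheme with at most $n$ sensors that satisfies (4.3), whose decoders are Lipschitz and do not depend on the noise levels. For all $x\in\mathbb R^N$ and all noise vectors, it satisfies*
$$\|\hat x-x\|\le8\left(\sigma_s(x)_2+\frac{\sigma_s(x)_1}{\sqrt s}+\Big(\sum_i\|e_i\|^2\Big)^{1/2}\right).$$

*Proof.* We first construct normalized sensors and an additive reconstruction map that is $7$-Lipschitz and exact on $\Sigma_s$. If $R<R_0$, the single sensor above has a $4$-Lipschitz inverse on $A\Sigma_s$, and (F4) applies.

Otherwise, keep the sensors $A_i=GP_i/\sqrt{5D}$. By (4.5) and (F4), there is a $2$-Lipschitz map $\Phi$ with $\Phi(Gz)=z$ on $\Sigma_k$. Put
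$$\Delta_i(y)=D^{-1}P_i\Phi(\sqrt{5D}\,y).$$
Tightness gives $\|\sum_iP_iw_i\|^2\le D\sum_i\|w_i\|^2$ for all vectors $w_i$. The sum of these decoders is therefore $\sqrt{20}$-Lipschitz in the stacked data. Its bias is
$$r(x)=x-\sum_i\Delta_i(A_ix)=\frac1D\sum_iP_i\big(P_ix-\Phi(GP_ix)\big).$$

Let $x,x'\in\Sigma_s$. A partition not overloaded by the union of their supports contributes zero to both $r(x)$ and $r(x')$. By (4.6), any other partition contributes at most $D^{-1}(1+2R^{1/8})\|x-x'\|$ to the norm of their difference. Define the extra sensor $A_0=R^{-1/8}G$. By Lemma 4.1, (4.4) and (4.6),
$$\|r(x)-r(x')\|\le3R^{-3/8}\|x-x'\|\le3R^{-1/8}\|A_0(x-x')\|\le\|A_0(x-x')\|.$$
By (F4), there is a $1$-Lipschitz map $\Delta_0$ with $\Delta_0(A_0x)=r(x)$ on $\Sigma_s$.

With this sensor included, reconstruction is exact on $\Sigma_s$ and $\sqrt{21}$-Lipschitz. By (4.6) and (4.7), dividing all sensors by $\sqrt2$ restores the normalization. The rescaled reconstruction map has Lipschitz constant at most $\sqrt{42}<7$.

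Finally, write $x=x_s+z$, where $x_s$ keeps the $s$ entries largest in magnitude. Let $\mathbf A$ and $\mathbf e$ be the stacked matrix and noise. Splitting $z$ into blocks of $s$ entries in decreasing order of magnitude gives $\|\mathbf Az\|\le\|z\|+\|z\|_1/\sqrt s$. The result follows from
$$\|\hat x-x\|\le7\|\mathbf Az+\mathbf e\|+\|z\|.\qquad∎$$

## 5. Conclusion

The gain of order $n$ for evenly distributed signals in [1] does not extend to all sparse signals. When $n\le N/s$ and $\ln n=o(s)$, no choice of frame, sensors or local decoders brings robust linear fusion below $(1-o(1))s$ rows per sensor. Redundancy does give a gain of order $\ln n$ in the range of Theorem 1.2, and this is optimal for locally exact schemes.

Two questions remain. For $n=(N/s)^{o(1)}$, we have not excluded a gain larger than $\ln n$ for schemes that are not locally exact. We also do not know whether (4.3) can be attained with polynomial-time decoders.
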